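# Credal networks for classification beyond trees: the tractable graphs are those of bounded conflict number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaffalon and Fagiuoli showed that a credal classifier can process incomplete instances exactly, in time linear in the number of attributes, when the attributes form a tree. This paper determines how far that result extends. We associate with every directed acyclic graph a *conflict number*, which is zero on trees, and give a classification procedure that is exact on all graphs. When the conflict number and the number of states are bounded, the procedure takes polynomial time, and its operation count is still linear in the number of attributes. Conversely, unless FPT = W[1], exact classification is intractable on every recursively enumerable class of graphs of unbounded conflict number, already with four states per attribute. No bound on the number of parents is assumed in either direction.

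**Keywords:** Credal classification, credal networks, strong extension, missing data, variable elimination, complexity dichotomy.

## 1. Introduction

A classifier predicts the class of an object from its attributes. If the probabilities of the model are only known to lie in sets, a class should be discarded only when another class beats it for all the admissible probabilities. This test needs the lower and upper probability of the observed values given each class. When some attributes are missing, these are the optima of a multilinear program, whose difficulty depends on the graph connecting the attributes.

Zaffalon and Fagiuoli [17, Theorem 1] solved the problem for trees and forests. They regarded trees as the limit of efficient computation, because inference in polytrees is NP-hard [8]. Hardness was later proved with few states per variable [14]. On the positive side, the tree classifier has been adapted to other sets of priors [4], and there is an approximation scheme for bounded treewidth and bounded numbers of states [15]. Exact polynomial algorithms are known for single-variable updating in binary polytrees [7], for trees under epistemic irrelevance [5], and for credal circuits [12]. See [13] for a survey. These results concern particular families of models, and do not tell which graphs admit exact classification.

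This paper answers that question. For any fixed bound $M\ge4$ on the number of states, and assuming FPT ≠ W[1], *exact credal classification is polynomial on a recursively enumerable class of graphs if and only if the class has bounded conflict number*. Section 3 gives the algorithm and Section 4 the converse. The proofs are in the appendices.

Two remarks on earlier ideas are in order. First, the algorithm treats the choice of a vertex as a variable, as in [3], and exploits separate specification, as in [8, 17]. Our relevance relation, and the use of its strongly connected components, adapt the work of Koller and Milch [10]. Conflict number zero is the counterpart of the soluble influence diagrams of Lauritzen and Nilsson [11]. What is new is the elimination rule, which handles arbitrarily large components, and its analysis. Second, the form of the converse follows Grohe [9], and the use of a hyperbolic cosine to detect a zero sum appears in [14]. What is new is the proof that *every* graph of large conflict number supports a hard problem.

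## 2. Methods

### 2.1. Credal sets

A credal set is here the convex hull of a finite list of rational mass functions, which we call its vertices. Probability intervals are a special case. With intervals on $M$ states, a linear function can be optimized in time $O(M)$ [17, Appendix B].

### 2.2. Credal networks

Let $G$ be a directed acyclic graph on a set $V$ of $n$ attributes. The class $C$, with values in $\mathcal C$, is a further parent of every attribute and is omitted from $G$. Write $pa(v)$ for the parents of $v$ in $G$, and $fa(v)=pa(v)\cup\{v\}$ for its *family*.

Fix a class $c$. Each joint state of $pa(v)$ indexes a *row* of $v$, and each row holds a credal set. A *table* $\theta_v$ selects one vertex in every row of $v$. The credal sets are separately specified, so all selections are allowed. We denote by $M$ the largest number of states, by $N$ the largest number of vertices of a credal set, and by $T$ the largest number of rows of a node.

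Let $\boldsymbol e$ assign values to some of the attributes. Put $f_v=\theta_v(x_v|x_{pa(v)})$ if $x_v$ is compatible with $\boldsymbol e$, and $f_v=0$ otherwise. In the strong extension of the network,

$$\underline P(\boldsymbol e|c)=\min_\theta\sum_{x}\prod_{v\in V}f_v, \tag{1}$$

and $\overline P(\boldsymbol e|c)$ is the corresponding maximum.

### 2.3. Credal classification

When discussing dominance we assume, as in [17], that all probabilities are positive. Class $c'$ then credal-dominates $c''$ if and only if

$$\min_{P\in\mathcal P_C}\left[P(c')\underline P(\boldsymbol e|c')-P(c'')\overline P(\boldsymbol e|c'')\right]>0, \tag{2}$$

where $\mathcal P_C$ is the credal set of the class [17, Eq. (7)]. The classifier returns the undominated classes.

## 3. Credal classifiers on arbitrary graphs

### 3.1. Conflicts

Let $H$ be the undirected graph obtained by making each family a clique. Paths, adjacency and connectedness refer to $H$ unless stated otherwise. For $U\subseteq V$, let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$.

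The *territory* $K(v)$ is the component of $H-pa(v)$ that contains $v$. Thus $\partial K(v)=pa(v)$. We write $\overline K(v)=K(v)\cup pa(v)$. Node $u$ is *relevant* to $v$ if $fa(u)$ meets $K(v)$. Two distinct nodes are *in conflict* if each is relevant to the other.

The *conflict number* $\omega=\omega(G)$ is the largest $j\ge0$ for which at least one of the following holds:

- there are two disjoint sets of $j$ nodes, with every node of one in conflict with every node of the other;
- some node is in conflict with $j$ of its parents.

We have $\omega=0$ exactly when $G$ is *moral*, i.e. when any two parents of a node are joined by an arc. Indeed, two parents not so joined are in conflict. Conversely, let $G$ be moral, and count $v$ among its own descendants. Suppose a non-descendant $s$ of $v$ is a parent of a descendant $v'\ne v$. By morality, $s$ is also a parent of the predecessor of $v'$ on a directed path from $v$, and by induction $s\in pa(v)$. Hence $K(v)$ is the set of descendants of $v$, and a conflict would give a directed cycle.

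Forests are moral, but graphs of small conflict number can be far from moral. Replacing each arc $p\to v$ of a tree by two paths $p\to a\to v$ and $p\to b\to v$ gives $\omega=1$. So does adding a new root as a parent of the last node of a long chain. In the latter graph, all nodes but one form a single strongly connected component of the relevance relation.

### 3.2. Classification

The procedure optimizes the table of a node as soon as its territory has been summed out. For $U\subseteq V$, define

$$F(U)=\{v: fa(v)\cap U\ne\emptyset\},\qquad I(U)=\{v:K(v)\subseteq U\}.$$

The *cover* of $r\in U$ is $\{v\in I(U):r\in K(v)\}$.

We build a forest of connected sets, called *regions*, whose roots are the components of $H$. In each region $U$ choose a *pivot* $r$ with a cover of minimum size, and call this cover $D(U)$. The children $U_1,U_2,\ldots$ of $U$ are the components of $U\setminus\{r\}$. Put

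$$B(U)=\{v:fa(v)\cap U=\{r\}\},\qquad Q(U)=F(U)\setminus\bigcup_i I(U_i).$$

The *message* of $U$ is

$$m_U=\min_{\theta_{D(U)}}\ \sum_{x_r}\ \prod_{v\in B(U)}f_v\ \prod_i m_{U_i}. \tag{3}$$

It is a function of $x_{\partial U}$ and of the tables of the nodes in $Q(U)\setminus D(U)=F(U)\setminus I(U)$. The minimum is taken separately for each value of these arguments. For a given $x_{\partial U}$, only the rows compatible with it are enumerated.

1. Build the forest of regions;
2. compute the messages (3) from the leaves upwards;
3. output the product of the messages of the roots;
4. repeat steps 2 and 3 with maxima in place of minima.

*Figure 1.* Computation of $\underline P(\boldsymbol e|c)$ and $\overline P(\boldsymbol e|c)$.

Appendix A proves that the procedure in Figure 1 is exact on every graph.

### 3.3. Classification complexity

Step 1 takes polynomial time and depends only on $G$, so it is done once for all instances. Let $w=24(\omega+1)^4$. Appendix B shows that the other steps take

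$$O\!\left(n\,T\,M^{w+1}N^{wM^{2w}}\right) \tag{4}$$

arithmetic operations per class. The $|\mathcal C|^2$ tests (2) complete the classification.

If $\omega=0$, every region contains the descendants of its nodes, and its pivot $r$ has no proper ancestor in it. Then $Q(U)=D(U)=\{r\}$, and $\partial U=pa(r)$ by Proposition 3 below. Each minimum in (3) is a linear program over one row. With intervals the cost is therefore $O(nTM)$, which on trees is the bound $O(nM^2)$ of [17].

## 4. Hardness analysis

### 4.1. Methodology

We first find a simple pattern in the graph, and then use it to encode a numerical problem.

A *wire* is a connected set of nodes. A node *sees* a wire if it has a parent in it. A *pattern of size $k\ge3$* consists of distinct nodes called *players*, none of them a sink of $G$, and of wires, disjoint unless stated otherwise. There are four kinds.

- **Star.** Players $v_1,\ldots,v_k$ lie in one wire, which none of them sees.
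- **Ring.** For $i=1,\ldots,k$, player $v_i$ lies in $W_i$ and sees exactly $W_{i-1}$, with indices modulo $k$.
- **Hub.** For $i=1,\ldots,k$, player $v_i$ lies in $W_i$ and does not see $W_i$. A further player $u$ lies in no wire, sees every wire, and is in conflict with every $v_i$.
- **Double chain.** For $i=1,\ldots,k$, there are players $v_i\in W_i$ and $u_i\in W'_i$. Player $v_i$ sees $W_{i-1}$ if $i>1$. It sees no $W_j$ with $j\ge i$ and no $W'_j$ with $j<k$. The symmetric conditions hold for $u_i$. Either $W_k=W'_k$ (the *merged* case), or these wires are disjoint, $v_k$ sees $W'_k$ and $u_k$ sees $W_k$ (the *crossed* case).

Appendix C shows that a sufficiently large conflict number forces a pattern of size $k$. Appendix D shows that each pattern can decide whether $k$ given lists of integers have one element each with sum zero.

### 4.2. Results

Fix $M\ge4$, and let $\mathcal G$ be a recursively enumerable class of directed acyclic graphs. Theorem 4 establishes the following alternative for classifiers whose graph is in $\mathcal G$.

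- If $\omega$ is bounded on $\mathcal G$, exact classification takes polynomial time.
- Otherwise, credal dominance cannot be decided in polynomial time unless FPT = W[1]. This holds with two classes and strictly positive probabilities.

The assumption FPT ≠ W[1] says that $j$-cliques in a graph of order $\nu$ cannot be detected in time $g(j)\nu^{O(1)}$ for any computable $g$. If $\mathcal G$ has bounded in-degree, the same alternative holds for $M=3$.

### 4.3. Discussion

The hardness half uses credal sets with many vertices, and this is necessary. With binary attributes, or with intervals and fixed $M$, the number $N$ is bounded. Then (4) has the form $g(\omega)nT$, which is polynomial also when $\omega$ grows slowly enough.

Even for intervals, however, the dependence on $\omega$ cannot be polynomial unless P = NP. Appendix D shows that dominance is coNP-hard for intervals and ternary attributes when $G$ consists of two chains that meet in one node. We make no hardness claim for the special intervals produced by the imprecise Dirichlet model.

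## 5. Conclusions

Exact credal classification extends from trees to all graphs of bounded conflict number. Under a standard complexity assumption, it extends no further when the bound on the number of states is four or more.

The case of three states and unbounded in-degree remains open. The bound on $w$ has not been optimized, and the actual cost on a given graph can be read from its regions. Learning graphs of small conflict number from data is a natural next problem.

# Appendix

Two sets *touch* if they intersect or are joined by an edge. We use the following facts throughout.

- **(F1)** If $u$ is relevant to $v$, then $fa(u)\subseteq\overline K(v)$, because families are cliques.
- **(F2)** A connected set that avoids $pa(v)$ and touches $K(v)$ lies in $K(v)$. If a path starts outside $K(v)$, its first node in $\overline K(v)$ is a parent of $v$.
- **(F3)** Write $v\succ u$ if $K(u)\subseteq K(v)$ and $v$ is not relevant to $u$. This is a strict partial order, and it implies $v\notin K(u)$ and $\overline K(u)\subseteq\overline K(v)$. By (F2), if $K(u)$ and $K(v)$ touch and $v$ is not relevant to $u$, then $v\succ u$.

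The territories of $u$ and $v$ touch whenever some node is relevant to both, and in particular when one is relevant to the other.

By Dilworth's theorem [6], a partially ordered set of $ab$ elements has an antichain of size $a$ or a chain of size $b$. So $ab$ nodes with pairwise touching territories include $a$ nodes in pairwise conflict, or a $\succ$-chain of $b$ nodes.

## A. Correctness proof

We treat minima; maxima are handled identically. The *relevance digraph* on $J\subseteq V$ has an arc from $u$ to $v$ when $u$ is relevant to $v$. For a set $S$ of nodes, put $K(S)=\bigcup_{v\in S}K(v)$.

PROPOSITION 1. *If $S$ is a strongly connected component of the relevance digraph on $J$, then $K(S)$ is connected and $\partial K(S)\subseteq pa(v)$ for every $v\in S$.*

*Proof.* The territories at the ends of an arc touch, so $K(S)$ is connected. A node $s\in\partial K(S)$ is a parent of some $u\in S$. If $u$ is relevant to $v\in S$, then $s\in\overline K(v)$ by (F1), and so $s\in pa(v)$. Strong connectivity carries this to all of $S$. ∎

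Define $g_U(x_{\partial U})=\sum_{x_U}\prod_{v\in F(U)}f_v$. The next proposition extends the "consistency of extremes" of [17] to all graphs.

PROPOSITION 2. *Let $J\subseteq I(U)$, and fix the tables outside $J$. One choice of the tables of $J$ minimizes $g_U(x_{\partial U})$ for all $x_{\partial U}$ simultaneously.*

*Proof.* Use induction on $|J|$, the empty case being trivial. Choose a strongly connected component $S$ of the relevance digraph on $J$ with no incoming arc, and put $A=K(S)\subseteq U$. Then $F(A)\cap J=S$, so the only free tables in $g_A$ are those of $S$.

By Proposition 1, different values of $x_{\partial A}$ involve disjoint sets of rows of these tables. Separate specification therefore gives a choice $\theta_S^*$ that minimizes all the values of $g_A$. Now

$$g_U=\sum_{x_{U\setminus A}}g_A\prod_{v\in F(U)\setminus F(A)}f_v.$$

The coefficients of $g_A$ are non-negative and do not involve $\theta_S$. Replacing $\theta_S$ by $\theta_S^*$ thus increases no value of $g_U$, whatever the other tables are. Fix $\theta_S^*$ and apply the induction hypothesis to $J\setminus S$. ∎

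THEOREM 1. *For every graph $G$, class $c$ and instance $\boldsymbol e$, the procedure in Figure 1 stops and returns $\underline P(\boldsymbol e|c)$ and $\overline P(\boldsymbol e|c)$.*

*Proof.* Each node is the pivot of exactly one region, so there are $n$ regions. We show by induction that $m_U=\min_{\theta_{I(U)}}g_U$.

A family meets at most one child of $U$, so $F(U)$ is the disjoint union of $B(U)$ and the sets $F(U_i)$. Hence

$$g_U=\sum_{x_r}\prod_{v\in B(U)}f_v\prod_i g_{U_i}.$$

Territories are connected, so $I(U)$ is the disjoint union of $D(U)$ and the sets $I(U_i)$.

Fix the tables of $Q(U)$. Substituting $m_{U_i}$ for each $g_{U_i}$ gives a lower bound on $g_U$. The bound is attained, by Proposition 2 applied to each child. Minimizing over $\theta_{D(U)}$ completes the induction.

Finally, (1) factorizes over the components of $H$. ∎

## B. Complexity proof

Put $t=\omega+1$, so that $w=24t^4$. There are no two disjoint sets of $t$ nodes in complete conflict with each other. In particular, there are no $2t$ nodes in pairwise conflict.

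PROPOSITION 3. *Let $U$ be a region and $v\in D(U)$. Then $\partial U\subseteq pa(v)$. Moreover, each node of $U$ lies in the territory of some $v'\in I(U)$ with $\partial U\subseteq pa(v')$.*

*Proof.* Let $r$ be the pivot, and let $S$ be the strongly connected component of $v$ in the relevance digraph on $I(U)$. By Proposition 1, it suffices to show that $K(S)=U$.

If not, there is $s\in U\cap\partial K(S)$. Let $u$ belong to the cover of $s$. Then $u\notin S$, and $v$ is relevant to $u$ because $s\in pa(v)$. So $u$ is relevant to no member of $S$, i.e. $K(S)$ avoids $fa(u)$. By (F2), $r\in K(S)\subseteq K(u)$.

The cover of $s$ is thus contained in that of $r$, and it omits $v$. This contradicts the choice of $r$. ∎

PROPOSITION 4. *Every region satisfies $|D(U)|<4t^2$.*

*Proof.* The territories of the nodes in $D(U)$ all contain the pivot $r$. If the bound fails, $D(U)$ therefore contains a chain $v_1\succ\cdots\succ v_{2t}$. Let $\Pi$ be a shortest path in $K(v_1)$ from $v_1$ to $\overline K(v_{t+1})$. It ends at some $s\in pa(v_{t+1})\cap U$.

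The nodes $v_{t+1},\ldots,v_{2t}$ are in the cover of $r$ but not in that of $s$. By minimality, the cover of $s$ contains $t$ nodes $u$ with $r\notin K(u)$. By (F3), each such $u$ is relevant to $v_{t+1}$, and hence to $v_1,\ldots,v_t$.

By (F1), $pa(u)\subseteq\overline K(v_{t+1})\setminus\{s\}$, so $\Pi\subseteq K(u)$. The path $\Pi$ contains $v_1$, and by (F2) it contains a parent of each of $v_2,\ldots,v_t$. So $v_1,\ldots,v_t$ are relevant to $u$. We have found two sets of $t$ nodes in complete conflict, a contradiction. ∎

PROPOSITION 5. *Every region satisfies $|Q(U)|\le w$.*

*Proof.* Each $u\in Q(U)$ belongs to $D(U')$ for some region $U'\supseteq U$. To see this, take the smallest $U'\supseteq U$ with $u\in I(U')$. The case $U'=U$ is immediate. Otherwise $fa(u)$ meets the child of $U'$ containing $U$, and hence no other child. So $K(u)$ lies in no child of $U'$.

By Proposition 4, it suffices to show that fewer than $6t^2$ regions $U'$ occur. List them as $A_1\supsetneq A_2\supsetneq\cdots$, and pick $u_i\in D(A_i)\cap Q(U)$.

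Proposition 3 gives $\partial A_i\subseteq pa(u_i)\subseteq U\cup\partial U$. Hence $\partial A_i\subseteq\partial A_j$ for $i<j$. The connected set $K(u_i)$ contains the pivot of $A_i$, which is outside $A_j$, and it contains $u_i\in A_j\cup\partial A_j$. So it meets $\partial A_j\subseteq pa(u_j)$, and $u_j$ is relevant to $u_i$.

If there are $6t^2$ regions, we can thus pass to a subsequence with $u_1\succ\cdots\succ u_{3t}$. For $i<3t$, choose $s_i\in K(u_i)\cap\partial A_{i+1}$. These nodes lie in $\partial A_{3t}$, and they are distinct because $s_i\in A_i\setminus A_{i+1}$.

Take $x\in fa(u_1)\cap U$. Proposition 3, applied to $A_{3t}$, gives a node $v$ that has every $s_i$ as a parent and satisfies $x\in K(v)$. For $j\le t$, node $v$ is relevant to $u_j$ through $s_j$. We cannot have $u_j\succ v$, since this would imply $u_1\succ v$, whereas $x\in fa(u_1)\cap K(v)$. So $u_j$ is relevant to $v$.

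At most $t-1$ of the $2t-1$ parents $s_{t+1},\ldots,s_{3t-1}$ are in conflict with $v$. At least $t$ of them therefore satisfy $s_i\succ v$. For these $i$ and for $j\le t$, node $u_j$ is relevant to $s_i$, because $K(v)\subseteq K(s_i)$. Conversely, $s_i\in K(u_i)\subseteq K(u_j)\setminus\{u_j\}$. Again two sets of $t$ nodes are in complete conflict, a contradiction. ∎

THEOREM 2. *Steps 2–4 of the procedure take the number of operations in (4), on rationals of polynomial length.*

*Proof.* We first count rows. Let $u\in Q(U)$, with $u\in D(U')$ and $U'\supseteq U$. Suppose a parent $p\in U'$ of $u$ is not in conflict with $u$. Then $p\succ u$, so $K(p)$ contains the pivot of $U'$, and $p\in Q(U')$. Hence $|pa(u)\cap U|\le\omega+w\le2w$. The other parents of $u$ lie in $\partial U$. So at most $wM^{2w}$ rows of nodes in $Q(U)$ are compatible with a given $x_{\partial U}$.

Next we count the values of $x_{\partial U}$. Let $U^*\supseteq U$ be the smallest region with $D(U^*)\ne\emptyset$. It exists because the pivot of a root belongs to its own cover. A node $p\in\partial U\setminus\partial U^*$ is the pivot of a region $U'$ with $U\subsetneq U'\subseteq U^*$.

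If $p\notin Q(U^*)$, the smallest region $U''$ containing $K(p)$ satisfies $U'\subseteq U''\subsetneq U^*$ and $p\in D(U'')$. This contradicts the choice of $U^*$. Thus $\partial U\subseteq\partial U^*\cup Q(U^*)$, and by Proposition 3 there are at most $TM^w$ values of $x_{\partial U}$.

The expressions (3) have at most $2n$ factors altogether, which gives (4). Every number computed is a sum of at most $M^n$ products, each with at most one entry per table. Its length is therefore polynomial. ∎

## C. Unavoidable patterns

Fix $k\ge3$. "Large" means larger than a suitable function of $k$. We use Ramsey's theorem [16]: for all $j$, $q$ and $m$, every coloring with $q$ colors of the $j$-subsets of a sufficiently large set is constant on the $j$-subsets of some $m$-set.

A sink $v$ has $K(v)=\{v\}$ and is in no conflict, so the players found below are not sinks.

If neither of $v,u$ is a parent of the other, let $R(v,u)$ be the component of $v$ in $H-pa(v)-pa(u)$. The two nodes are *linked* if $u\in R(v,u)$.

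PROPOSITION 6. *Let $v_1\succ\cdots\succ v_m$ and $u_1\succ\cdots\succ u_m$, with every $v_i$ in conflict with every $u_j$. If $m$ is large, there is a hub or a double chain of size $k$.*

*Proof.* Put $v^*=v_m$ and $u^*=u_m$. For $i<m$, let $P_i$ be a shortest path in $K(v_i)$ from $v_i$ to $\overline K(v_{i+1})$. It lies in $K(v_i)\setminus K(v_{i+1})$, so these paths are disjoint. It is seen by $v_{i+1}$, and by no $v_j$ with $j\le i$. Define $P'_i$ likewise for the other chain.

If $u^*$ sees $k+1$ of the $P_i$, we obtain a hub after discarding any one that contains $u^*$. Otherwise $2k$ consecutive paths $P_i$ avoid $pa(u^*)$. By (F1) and (F2) they lie in $K(u^*)$. Argue symmetrically for the other chain, and renumber both runs from $1$ to $2k$. Then

$$P_i\subseteq K(u^*)\setminus K(v^*),\qquad P'_j\subseteq K(v^*)\setminus K(u^*).$$

All these paths are disjoint, no $u_j$ sees a $P_i$, and no $v_i$ sees a $P'_j$.

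Suppose that $v_i$ and $u_j$ are linked for some $i,j\ge k$. Then $R(v_i,u_j)\subseteq K(v_i)\cap K(u_j)$. This set avoids the earlier paths of both chains, and the parents of $v_1,\ldots,v_i,u_1,\ldots,u_j$. It is the last wire of a merged double chain ending at $v_i$ and $u_j$.

Otherwise, let $W$ be a shortest path in $K(v_{2k})$ from $v_{2k}$ to $fa(u_{2k})$. It ends at a parent $s$ of $u_{2k}$, and $W\setminus\{s\}\subseteq K(u_{2k})$. So $W$ avoids $P_i$ for $i<2k$, and it can meet a path $P'_j$ with $j<2k$ only in $s$. For $j\ge k$, such a meeting would link $v_{2k}$ and $u_j$.

Define $W'$ symmetrically. A common node of $W$ and $W'$ would link $v_{2k}$ and $u_{2k}$. The last $k$ players of each run thus form a crossed double chain, with last wires $W$ and $W'$. ∎

We shall also delete nodes from $H$. Territories, conflicts and links are then defined in the remaining graph, with families restricted to it. Facts (F1)–(F3) continue to hold.

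PROPOSITION 7. *Let $J$ be a large set of nodes, none a parent of another. Suppose that, in some induced subgraph of $H$, they are pairwise in conflict and pairwise unlinked. Then there is a hub or a ring of size $k$.*

*Proof.* Work in the subgraph. For distinct $a,b,c\in J$, write $[abc]$ if $b\in R(a,c)$. This holds whenever $R(a,c)$ meets $fa(b)$. Since $a$ and $c$ are unlinked, $[abc]$ and $[cba]$ exclude each other.

Let $P(a,c)$ be a shortest path in $K(a)$ from $a$ to $fa(c)$. It has no chords and ends at a parent of $c$. Its other nodes lie in $R(a,c)$. We claim that if $P(a,c)$ and $P(b,c)$ share a node $x$, then

$$([abc]\wedge[bac])\ \vee\ ([abc]\wedge[bca])\ \vee\ ([bac]\wedge[acb]). \tag{5}$$

Note that $x\notin pa(a)\cup pa(b)$. Since $a$ and $b$ are unlinked, either $P(a,c)$ meets $pa(b)$ before $x$, or $P(b,c)$ meets $pa(a)$ before $x$. The first event gives $[abc]$, and the second gives $[bac]$.

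Suppose only the first occurs. Then $P(a,c)$ does not meet the clique $pa(b)$ after $x$, as this would create a chord. Following $P(b,c)$ to $x$ and continuing along $P(a,c)$ shows $[bca]$. The other case is symmetric, and (5) follows.

Order $J$. By Ramsey's theorem, we may assume that the truth of $[abc]$ depends only on the relative order of $a,b,c$. Denote an increasing triple by $1,2,3$.

Take $c$ to be the last or the first element of $J$. If the paths $P(a,c)$ are pairwise disjoint, they give a hub. So we may assume (5) in both cases:

$$([123]\wedge[213])\vee([123]\wedge[231])\vee([213]\wedge[132]),$$

$$([321]\wedge[231])\vee([321]\wedge[213])\vee([231]\wedge[312]).$$

The exclusions leave two of the nine combinations. They are $[123],[231],[312]$ and its mirror image. After reversing the order if necessary, $[abc]$ holds exactly when $a,b,c$ are in cyclic order.

Choose $v_1<\cdots<v_k$ in $J$, with indices modulo $k$. The set $R(v_i,v_{i+2})$ contains $v_{i+1}$ and avoids $pa(v_j)$ for all $j\ne i+1$. Let $W_i$ be a shortest path in it from $v_i$ to $fa(v_{i+1})$.

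The last node of $W_i$ is a parent of $v_{i+1}$ and of no other $v_j$. Its other nodes are parents of no $v_j$. An intersection of two such paths would therefore link their players. So the $W_i$ form a ring. ∎

PROPOSITION 8. *A large set $J$ of nodes in pairwise conflict yields a star, a ring or a hub of size $k$.*

*Proof.* If $k+1$ members are pairwise joined by arcs, one has the others as parents. This is a hub with singleton wires. By Ramsey's theorem, we may thus assume that no member of $J$ is a parent of another.

Suppose there is no star, and order $J$. Color each subset $v_1<\cdots<v_k$ by the least $a$ such that $v_a$ and $v_{a+1}$ lie in different components of $H-\bigcup_i pa(v_i)$. Pass to a large subset on which the color is a constant $a$.

Set aside its first $a-1$ and last $k-a-1$ elements, and call them $u_1,\ldots,u_{k-2}$. Put $H_0=H$ and $H_j=H_{j-1}-pa(u_j)$. Any two remaining elements are unlinked in $H_{k-2}$.

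Color each remaining pair by the least $j$ for which it is unlinked in $H_j$, and by whether it is in conflict in $H_j$. Pass again to a large subset of constant color. If the pairs are in conflict, Proposition 7 applies.

Otherwise $j\ge1$. By (F3) and Dilworth's theorem in $H_j$, there is a long sequence $v_1,v_2,\ldots$ that is either a descending $\succ$-chain or has pairwise non-touching territories. Let $W_i$ be the set $R(v_i,v_{i+1})$ computed in $H_j$. With territories also computed in $H_j$, we have $W_i\subseteq K(v_i)\setminus\overline K(v_{i+1})$ in the first case, and $W_i=K(v_i)$ in the second. In both cases the $W_i$ are disjoint, and no member of the sequence sees any of them.

A path linking $v_i$ and $v_{i+1}$ in $H_{j-1}$ leaves $W_i$ through a node $s_i\in pa(u_j)\setminus pa(v_i)$. If $k$ of the $s_i$ coincide, this node and the corresponding sets $W_i$ form the wire of a star. Otherwise $k+1$ of the $s_i$ are distinct. The corresponding sets $W_i\cup\{s_i\}$ are disjoint, and at most one contains $u_j$. The others form a hub with $u_j$. ∎

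THEOREM 3. *For each $k\ge3$, every graph of sufficiently large conflict number contains a pattern of size $k$.*

*Proof.* A node in conflict with $k$ parents gives a hub. Otherwise there are two large sets in complete conflict. Within each set the territories touch pairwise, since a node of the other set is relevant to all its members. So either one set contains many nodes in pairwise conflict, or both contain long chains. Apply Proposition 8 or Proposition 6. ∎

## D. Lower probabilities as zero-sum problems

A *weight model* on $G$ consists of:

- a set $X$ of non-sink nodes and an alphabet $\mathcal A$ containing $0$;
- constraints on $x\in\mathcal A^X$, each involving one node or two adjacent nodes;
- players in $X$, each with a finite list of non-negative vectors indexed by $\mathcal A$ for every assignment to its parents in $X$.

A selection of one vector from every list has the value

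$$Z=\sum_{x\text{ satisfying the constraints}}\ \prod_{\text{players }v}\theta_v(x_v|x_{pa(v)\cap X}).$$

PROPOSITION 9. *Let $\Lambda$ be at least $|\mathcal A|$ times the maximum of $1$ and all the weights. There are a credal network on $G$, with $|\mathcal A|+1$ states and real vertices, and an instance $\boldsymbol e$, such that $\underline P(\boldsymbol e)=\Lambda^{-n}\min Z$.*

*Proof.* Add a state $\bot$, and constrain the nodes outside $X$ to be $0$. Assign each constraint to a node whose family contains its variables. Give non-players the weight $1$ on every letter.

If a parent is $\bot$, the node is $\bot$ with probability one. Otherwise a letter has probability equal to its weight divided by $\Lambda$ when the constraints assigned to the node hold, and probability zero when they fail. The remaining mass goes to $\bot$.

Let $\boldsymbol e$ set all the sinks to $0$. Any $\bot$ propagates to a sink, so the configurations that contribute to $P(\boldsymbol e)$ are exactly those counted in $Z$. ∎

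The neighbors of a sink form a clique, and a sink is nobody's parent. We may therefore delete the sinks from wires and territories without disconnecting them or changing who sees them.

An instance of $k$-SUM consists of lists $L_1,\ldots,L_k$ of $N$ integers each, possibly with repetitions. It is *solvable* if some $y_i\in L_i$ have sum $Y=0$. Multiply the entries by a rational $\delta\in(0,1]$ of polynomial length so that all have absolute value at most $1/k$. Then $|Y|\le1$, and $Y\ne0$ implies $|Y|\ge\delta$.

Put $h(y)=(e^y,e^{-y})$ and $\varphi(y)=e^y-1-y$. We have $\varphi\ge0$ everywhere, and $y^2/3\le\varphi(y)\le y^2$ on $[-1,1]$.

PROPOSITION 10. *Given a pattern of size $k$ and an instance of $k$-SUM, there are a weight model and numbers $z_0,\gamma>0$ such that $\min Z\le z_0$ if the instance is solvable, and $\min Z\ge z_0+\gamma$ otherwise. The alphabet has three letters for a hub and two for the other patterns. The weights, $z_0$ and $1/\gamma$ are at most exponential in a polynomial of the length of the instance. They can be computed to $b$ bits in time polynomial in that length and $b$.*

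*Proof.* Except for the hub, $X$ is the union of the wires, $\mathcal A=\{0,1\}$, and adjacent nodes of a wire must be equal. Each wire thus carries one bit.

**Star.** Player $v_i$ chooses $h(y_i)$ with $y_i\in L_i$. Then $Z=2\cosh Y$. Take $z_0=2$ and $\gamma=\delta^2$.

**Ring.** Put $\varepsilon=2^{-k}\delta^2/18$. On seeing $0$, player $v_i$ chooses $(e^{y_i},\varepsilon^{k-2}(1-y_i))$ with $y_i\in L_i$. On seeing $1$, it uses $(1,1/\varepsilon)$.

The all-zero string has weight $e^Y$, and the all-one string has weight $\varepsilon^{-k}$. The strings with exactly one zero have total weight $k-Y$. Any other string has a factor $\varepsilon^{k-2}$ and at most $k-3$ factors $1/\varepsilon$, so its weight is at most $3\varepsilon$. Hence

$$Z=\varepsilon^{-k}+k+1+\varphi(Y)+\rho,\qquad 0\le\rho\le\delta^2/6.$$

Take $\gamma=\delta^2/6$ and $z_0=\varepsilon^{-k}+k+1+\gamma$.

**Hub.** Shrink $W_i$ to a path from $v_i$ whose only node in $pa(u)$ is its last node $s_i$. By (F1) and (F2), $W_i\setminus\{s_i\}\subseteq K(u)$. Let $X$ consist of $s_1,\ldots,s_k$ and the non-sinks of $K(u)$, with $\mathcal A=\{0,1,*\}$. Impose these constraints:

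- no $s_i$ is $*$;
- adjacent nodes of $K(u)$ are both $*$ or both different from $*$;
- no node outside the wires is $1$;
- adjacent nodes of a wire are equal unless one is $*$.

Each binary vector of values of $s_1,\ldots,s_k$ has exactly two extensions. In the *starred* one, all the other nodes are $*$. In the *plain* one, each wire is constant and the remaining nodes are $0$.

Put $\varepsilon=\delta^2/(24k)$. Let $n_i$ count the wires other than $W_i$ that $v_i$ does not see. When its parents in $X$ are all $0$, player $v_i$ chooses on $(0,1,*)$ the weights

$$\left(e^{\varepsilon y_i},\ e^{-y_i-\varepsilon n_iy_i},\ 1\right),\qquad y_i\in L_i.$$

All its other weights are $1$. Since $fa(v_i)$ meets $K(u)$, player $v_i$ contributes $1$ to every starred configuration.

On seeing the zero vector, player $u$ uses $(1,0,0)$. On seeing the $i$th unit vector, it chooses $(\varepsilon e^{y'_i},0,\varepsilon(1-y'_i))$ with $y'_i\in L_i$. Its other weights are zero.

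Let $Y_i$ be the sum of $y_j$ over the $j\ne i$ such that $v_j$ does not see $W_i$. Put $\xi_i=y'_i-y_i+\varepsilon(Y_i-n_iy_i)$. Since $\sum_iY_i=\sum_in_iy_i$, we have $\sum_i\xi_i=\sum_iy'_i-Y$. Therefore

$$Z=e^{\varepsilon Y}+\varepsilon\sum_i\left(e^{\xi_i}+1-y'_i\right)=1+2k\varepsilon+\varphi(\varepsilon Y)+\varepsilon\sum_i\varphi(\xi_i).$$

If the instance is unsolvable, then $\varphi(\varepsilon Y)\ge\varepsilon^2\delta^2/3$. If it is solvable, choose $Y=0$ and $y'_i=y_i$. Then $|\xi_i|\le2\varepsilon$, and the last term is at most $4k\varepsilon^3=\varepsilon^2\delta^2/6$. Take $\gamma=\varepsilon^2\delta^2/6$ and $z_0=1+2k\varepsilon+\gamma$.

**Double chain.** Write $L_i=(y_{i1},\ldots,y_{iN})$, and define

$$\sigma_i=(8N)^{i-k},\qquad b_{ij}=4(2j-N-1)\sigma_{i-1},\qquad a_{ij}=b_{ij}+\sigma_0y_{ij}.$$

For $|p|,|p'|\le\sigma_{i-1}$ and $j\ne j'$,

$$|p+a_{ij}|\le\sigma_i/2,\qquad |(p+a_{ij})-(p'+a_{ij'})|\ge4\sigma_{i-1}. \tag{6}$$

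The same holds for the $b_{ij}$.

For $i<k$, the two values of $W_i$ represent the points $\sigma_i$ and $-\sigma_i$. Player $v_i$ reads a point $p$ on $W_{i-1}$, with $p=0$ if $i=1$, and chooses an index $j$. Its weights are the coordinates of $h(p+a_{ij})$. These are taken in the basis $h(\sigma_i),h(-\sigma_i)$ if $i<k$, and in the standard basis if $i=k$. The other chain is defined in the same way with the $b_{ij}$.

The coordinates of $h(y)$ in the basis $h(\sigma),h(-\sigma)$ are $\sinh(\sigma\pm y)/\sinh2\sigma$. They are at least $1/8$ when $|y|\le\sigma/2$ and $\sigma\le1$. In particular, all weights are positive.

Suppose first that each choice depends only on the preceding wire. Let $\alpha_i,\beta_i$ be the total weights that $v_1,\ldots,v_i$ give to the two values of $W_i$. Put $\mu_i=\alpha_ih(\sigma_i)+\beta_ih(-\sigma_i)$ for $i<k$, and $\mu_k=(\alpha_k,\beta_k)$. Then $\mu_1=h(a_{1j})$ for some $j$, and

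$$\mu_{i+1}=\alpha_i\,h(\sigma_i+a_{i+1,j})+\beta_i\,h(-\sigma_i+a_{i+1,j'}),$$

where $j,j'$ are the two choices of $v_{i+1}$.

Let $\pi$ denote the product of the two coordinates of a vector, so that

$$\pi\big(\alpha h(p)+\beta h(p')\big)=\alpha^2+\beta^2+2\alpha\beta\cosh(p-p').$$

If $j=j'$, the step preserves $\pi$ and maps $h(y)$ to $h(y+a_{i+1,j})$. If $j\ne j'$, then by (6) it increases $\pi$ by at least

$$2\alpha_i\beta_i(\cosh4\sigma_i-\cosh2\sigma_i)\ge12\alpha_i\beta_i\sigma_i^2.$$

At the first such step, $\alpha_i,\beta_i\ge1/8$. Thus the output $\mu=\mu_k$ is either *regular*, i.e. equal to some $h(\sum_ia_{ij_i})$, or satisfies $\pi(\mu)\ge1+\sigma_0^2/8$. The same holds for the output $\nu$ of the other chain.

In the merged case, interchange the two weights of $u_k$. In the crossed case, let $v_k$ interchange its weights when $W'_k$ is $1$, and let $u_k$ do so when $W_k$ is $0$. This gives, respectively,

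$$Z=\mu(0)\nu(1)+\mu(1)\nu(0),\qquad Z=\sum_{x,x'\in\{0,1\}}\mu^{x'}(x\oplus x')\,\nu^{x}(1\oplus x\oplus x'). \tag{7}$$

Here $\mu^{x'}$ is the output of the first chain under the choices made when $W'_k$ has value $x'$, and $\nu^x$ is defined likewise.

These expressions suffice for a lower bound, even if the players see further wires. Allow each player to see all the earlier wires of its chain and, in the crossed case, the last wire of the other chain. This can only decrease $\min Z$. With one chain fixed, backward induction along the other gives a minimizer that uses only the preceding wire and, in the crossed case, that last wire. Apply this to each chain in turn.

The sum in (7) has $q\in\{2,4\}$ terms, whose product is the product of the values of $\pi$ on the outputs. If some output is not regular, the inequality of arithmetic and geometric means gives

$$Z\ge q(1+\sigma_0^2/8)^{1/q}\ge q+\sigma_0^2/16.$$

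Otherwise the terms are $e^\xi$, with exponents that lie in $[-1,1]$ and sum to zero. So $Z=q+\sum\varphi(\xi)$. Up to sign, each exponent has the form

$$8\sum_i(j_i-j'_i)\sigma_{i-1}+\sigma_0\sum_iy_{ij_i}.$$

If the two index sequences differ, the first term is a nonzero multiple of $8\sigma_0$. In an unsolvable instance we therefore always have $|\xi|\ge\delta\sigma_0$. In a solvable instance, both chains can use the indices of a solution whatever they see, and then $Z=q$. Take $z_0=q$ and $\gamma=\delta^2\sigma_0^2/16$. ∎

THEOREM 4. *Assume FPT ≠ W[1]. Let $\mathcal G$ be a recursively enumerable class of directed acyclic graphs. Fix $M\ge4$, or $M\ge3$ if $\mathcal G$ has bounded in-degree. Credal dominance, for graphs in $\mathcal G$ and attributes with at most $M$ states, is decidable in polynomial time if and only if $\omega$ is bounded on $\mathcal G$. Hardness holds with two classes and strictly positive probabilities.*

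*Proof.* Sufficiency follows from Theorems 1 and 2, and needs no complexity assumption.

For necessity, we first reduce $j$-Clique to $k$-SUM with $k=j+\binom j2$, using a standard digit encoding (compare [1]). Number the vertices of the input graph from $1$ to $\nu$. Use base $\nu+1$, with one digit for each ordered pair $(a,b)$ of distinct elements of $\{1,\ldots,j\}$.

- List $a$ has one number for each vertex $x$, with $x$ in all the digits $(a,\cdot)$.
- For $a<b$, list $\{a,b\}$ has one number for each orientation $(x,y)$ of each edge, with $-x$ in digit $(a,b)$ and $-y$ in digit $(b,a)$.

The digit totals are smaller than the base in absolute value. So a sum vanishes exactly when all its digit totals do, i.e. when the choices describe a clique.

If $\omega$ is unbounded, enumerate $\mathcal G$ and search each graph exhaustively for a pattern of size $k$. By Theorem 3 the search ends, after a time that depends only on $k$. If the in-degree is bounded, first add lists of zeros until $k$ exceeds the bound, so that no hub can occur.

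Use Propositions 9 and 10, with an integer $\Lambda>z_0+\gamma$, to define the network given $c'$. Given $c''$, use a precise network with independent attributes and

$$P(\boldsymbol e|c'')=\Lambda^{-n}(z_0+\gamma/2).$$

Give each class probability $1/2$.

Replace every vertex by a strictly positive rational mass function within $\ell_1$ distance $\Lambda^{-n}\gamma/(8n)$. Replacing the tables one at a time shows that each probability of $\boldsymbol e$ changes by at most $\Lambda^{-n}\gamma/8$. By (2), $c'$ dominates $c''$ exactly when the instance is unsolvable.

The construction takes time $g(j)\nu^{O(1)}$ for a computable $g$. A polynomial dominance test would therefore give FPT = W[1]. ∎

Finally, we prove the claim about intervals made in Section 4.3. The graph

$$v_1\to\cdots\to v_k\to z\leftarrow u_k\leftarrow\cdots\leftarrow u_1$$

is a merged double chain with last wire $\{v_k,u_k\}$. The NP-hard Partition problem is $k$-SUM with lists $(-y_i,y_i)$ and with $k$ part of the input. For these lists, $a_{i1}=-a_{i2}$ and $b_{i1}=-b_{i2}$.

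Replace the option $p\mapsto p+a_{i1}$ by the reflection $p\mapsto-p+a_{i1}$, and likewise in the other chain. (Repeated reflections are used in a similar way in [2].) The estimates (6) still hold, and a reflection acts linearly on $h(p)$ and preserves $\pi$. The points reachable at each step form a symmetric set, so the regular outputs are unchanged. The proof above therefore applies.

The two vertices of each imprecise row now differ only by an interchange of the probabilities of $0$ and $1$, and rounding can preserve this. Their convex hull is given by probability intervals, with a precise probability for $\bot$. The reduction is polynomial, so dominance is coNP-hard on these graphs with ternary attributes and intervals.
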